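# On the Distance to the Minimizer Along Muon's Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex convergence guarantees for Muon often depend on the largest spectral-norm distance between its iterates and the minimizer. In comparisons with Gradient Descent (GD), this quantity has been replaced by the initial distance $D_0$, because the distance decreases in least-squares experiments. In this work, we determine how much it can grow on least squares. For parameters with $n$ columns, the worst-case growth factor in the small-stepsize limit is $\frac1\pi\ln n+O(1)$. The reason is that, up to a bounded error, Muon applies a triangular truncation to its initial error. With finite stepsizes $\eta_t$ and no momentum, the worst-case factor relative to $(D_0^2+\sum_t\eta_t^2)^{1/2}$ is exactly $\sqrt n$. Moreover, under every finite schedule, Muon can start arbitrarily close to the minimizer and move away at nearly full speed. We also give nearly matching bounds for each individual Hessian. In terms of the condition number $\kappa$, the two worst-case factors are $(\frac1\pi+o(1))\ln\ln\kappa$ and $(\ln\kappa)^{1/2+o(1)}$.

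## 1 Introduction

Muon (Jordan et al., 2024) updates a matrix parameter along an orthogonalized gradient and has become a common optimizer for neural networks. Its steps have a prescribed spectral norm, so its guarantees are naturally stated in that norm. An $m\times n$ matrix can be smaller in spectral norm than in Frobenius norm by a factor $\sqrt r$, where $r=\min\{m,n\}$. This gap is one explanation for the advantage of Muon over GD.

Shen et al. (2025) made the explanation quantitative. For star convex functions, they bound the complexity of Muon by $O(L_*D_{\rm op}^2\epsilon^{-1})$. Here $L_*$ is the spectral-norm smoothness constant, and $D_{\rm op}$ is an assumed bound on $\|W_t-W^*\|_{\rm op}$ along the whole trajectory (their Assumption 4.4). The corresponding bound for GD involves only the initial distance. To compare the two, they take $D_{\rm op}\approx\|W_0-W^*\|_{\rm op}$, supported by an experiment on a least-squares problem (their Figure 1(b)). This raises a question: *on that very class of problems, how much larger than the initial distance can $D_{\rm op}$ be?*

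In this work, we answer the question. The answer depends on $r$ and on the number $N$ of scales occupied by the Hessian's eigenvalues. With $\nu=\min\{r,N\}$, the worst-case growth is about $\frac1\pi\ln\nu$ when the stepsize tends to zero, and about $\sqrt\nu$ for finite stepsizes. Both statements hold for every least-squares Hessian. Thus no universal constant relates $D_{\rm op}$ to the initial distance, although the growth is very slow in the condition number. The algorithm and its continuous-time limit also have exponentially different worst cases.

## 2 Related Work

Bounds on the spectral distance of the iterates enter the analyses of Shampoo (Gupta et al., 2018), ASGO (An et al., 2025) and Muon (Shen et al., 2025). They can be avoided by changing the algorithm, through weight decay (Kovalev, 2025) or recentering (Demidovich et al., 2026). For the unmodified method, the closest work is Richtárik and Qian (2026). They give two-dimensional quadratics on which one normalized steepest-descent step increases the $\ell_\infty$ or $\ell_{3/2}$ distance. They control the distance by the triangle inequality or by a level set.

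On least squares, these two controls give $D_0+\sum_t\eta_t$ and a factor polynomial in $\kappa$, respectively. We show that the first is asymptotically tight when the dimension is unrestricted. For stepsizes with $\sum_t\eta_t^2\le D_0^2$, we improve the second to $O(\sqrt{\ln\kappa})$, and in the small-stepsize limit to $O(\ln\ln\kappa)$. To our knowledge, the worst-case growth over a trajectory has not been determined before.

**Muon on quadratics.** Ma et al. (2026) and Gonon et al. (2026) analyze cases in which Muon decouples into scalar recursions. Shulgin et al. (2026) and Chen et al. (2026) give an exact recursion for the modulus of a gradient of full row rank, which we use for the last assertion of Theorem 4.4. Our upper bounds require no alignment between the initial error and the Hessian.

**Triangular truncation and graded spectra.** Deleting the entries on one side of the diagonal can increase the spectral norm by a logarithmic factor (Kwapień and Pełczyński, 1970). The constant $1/\pi$ is due to Angelos et al. (1992), and our Lemma A.3 follows the circulant method of Mathias (1993). Gupta et al. (2021) used geometrically separated eigenvalues, for which gradient flow removes one coordinate at a time, to prove path-length lower bounds. We use the same kind of spectrum. The positivity of Lyapunov solution maps, used in Lemma A.2, is classical (Bhatia, 2007).

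## 3 Preliminaries

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. If $G=U\Sigma V^\top$ is a compact SVD, then ${\rm polar}(G)=UV^\top$, with ${\rm polar}(0)=0$. The letters $c,C,C_0$ denote positive absolute constants.

### 3.1 Optimization problem

We consider
$$
f(W)=\tfrac12{\rm tr}\big((W-W^*)^\top Q(W-W^*)\big),\qquad W\in\mathbb R^{m\times n},\quad Q\succ0. \tag{1}
$$
Up to transposition and an additive constant, this is multi-output linear regression with data covariance $Q$. We write $X=W-W^*$, $D_0=\|X_0\|_{\rm op}$ and $r=\min\{m,n\}$, and let $\kappa$ be the condition number of $Q$.

**Definition 3.1 (Number of scales).** For $a\in\mathbb Z$, let $E_a$ be the spectral projector of $Q$ for the interval $[4^a,4^{a+1})$. Let $N$ be the number of nonzero $E_a$, and set
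$$
\nu=\min\{r,N\},\qquad \nu'=\min\{r,\,N/\ln(2N)\}.
$$

We have $N\le\min\{m,\,2+\log_4\kappa\}$, and $\nu'\ge\nu/\ln(2\nu)$ when $\nu\ge2$.

### 3.2 Muon

Deterministic Muon with momentum $\beta\in[0,1)$ starts from $M_0=QX_0$ and iterates
$$
X_{t+1}=X_t-\eta_t\,{\rm polar}(M_t),\qquad M_{t+1}=\beta M_t+(1-\beta)QX_{t+1}.
$$
As in Shen et al. (2025), *Simplified Muon* is the case $\beta=0$. The following proposition identifies the small-stepsize limit, which we call the *Muon flow*.

**Proposition 3.2.** *For every $X_0$, there is a unique Lipschitz curve with $X(0)=X_0$ and $\dot X=-{\rm polar}(QX)$ almost everywhere. Outside finitely many times, it is smooth and has locally constant row space. For any fixed $\beta$, Muon with constant stepsize $\eta$ satisfies $X_{\lfloor\tau/\eta\rfloor}\to X(\tau)$ as $\eta\to0$, uniformly for bounded $\tau$.*

## 4 Distance Analysis of Muon

We treat the flow first and then finite stepsizes. The proofs are in Appendices B and C.

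### 4.1 Small stepsizes

We begin with a description of the entire trajectory. Let $R(\tau)=(X(\tau)^\top Q^2X(\tau))^{1/2}$ be the modulus of the gradient. For $X_0\neq0$ and $b\in\mathbb Z$, let $\Pi_b(\tau)$ be its spectral projector for $[4^bD_0,4^{b+1}D_0)$.

**Theorem 4.1.** *For every $\tau\ge0$, the Muon flow satisfies*
$$
\Big\|X(\tau)-\sum_{a\le b}E_aX_0\Pi_b(\tau)\Big\|_{\rm op}\le\frac{28}3D_0 .
$$

Thus the error at any time is, up to $O(D_0)$, a single block triangular truncation of the initial error. The rows are ordered by curvature and the columns by the current gradient. Define the worst-case growth factor
$$
\mathcal A_{\rm flow}(Q,n)=\sup_{X_0\ne0}\ \sup_{\tau\ge0}\frac{\|X(\tau)\|_{\rm op}}{D_0}.
$$

**Theorem 4.2.** *For every $Q\succ0$ and every $n$,*
$$
\frac1\pi\ln\nu'-C\ \le\ \mathcal A_{\rm flow}(Q,n)\ \le\ \frac1\pi\ln\nu+11 .
$$

Taking $Q={\rm diag}(1,4,\dots,4^{m-1})$ in the lower bound gives the following corollary.

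**Corollary 4.3.** *The supremum of $\mathcal A_{\rm flow}$ is:*

1. *$\frac1\pi\ln n+O(1)$ over all problems with $n$ columns;*
2. *$(\frac1\pi+o(1))\ln r$ over all $r\times r$ problems;*
3. *$(\frac1\pi+o(1))\ln\ln\kappa$ over all problems with condition number at most $\kappa$.*

By Proposition 3.2, the lower bounds also apply to Muon itself, with any fixed momentum and all sufficiently small constant stepsizes.

#### 4.1.1 Comparison with GD

Let $L=\|Q\|_{\rm op}$. GD with stepsize at most $2/L$ multiplies $X_t$ by a contraction, so its spectral distance never increases. Along the Muon flow, the loss and the Frobenius distance are nonincreasing. Nevertheless, the spectral distance can grow by an arbitrarily large factor.

Shen et al. (2025) predict an advantage for Muon when $L\|X_0\|_{\rm F}^2/(L_*D_{\rm op}^2)$ is large. For the flow, replacing $D_{\rm op}$ by $D_0$ overstates this ratio by at most $(\frac1\pi\ln\nu+11)^2$, and this order is attained. An advantage that is polynomial in $r$ therefore survives. The growth would also be hard to observe numerically, since $\frac1\pi\ln\nu<1.1$ whenever $\kappa\le10^{16}$.

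### 4.2 Finite stepsizes

We now consider Simplified Muon with arbitrary positive stepsizes. The natural scale is
$$
\bar D_T=\Big(D_0^2+\sum_{t<T}\eta_t^2\Big)^{1/2},
$$
which is the usual distance bound for normalized GD on vectors.

**Theorem 4.4.** *Simplified Muon satisfies*
$$
\|X_T\|_{\rm op}\le\sqrt{\min\{r,2N\}}\ \bar D_T .
$$
*If $X_0,\dots,X_{T-1}$ have full row rank, then $\bar D_T$ can be replaced by $(D_0^2+\max_{t<T}\eta_t^2)^{1/2}$.*

The next theorem shows that the square root cannot be improved to a logarithm.

**Theorem 4.5.** *Fix $k,T\ge1$, positive stepsizes $\eta_0,\dots,\eta_{T-1}$, and $\varepsilon>0$. There is $\gamma$ with the following property. Whenever $Q={\rm diag}(q_1,\dots,q_{k+T-1})\succ0$ satisfies $q_{i+1}\ge\gamma q_i$, Simplified Muon has a trajectory in $\mathbb R^{(k+T-1)\times k}$ with*
$$
\|X_0\|_{\rm op}\le\varepsilon,\qquad \|X_T\|_{\rm op}\ge\sqrt{\frac k{k+T-1}}\ \sum_{t<T}\eta_t-\varepsilon .
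$$
*All gradients used have full column rank. If $T=k\ge2$ and $\eta_t\equiv\varepsilon$, one can take $\gamma=k^{C_0}$.*

For $k\gg T$, the triangle inequality $\|X_T\|_{\rm op}\le D_0+\sum_t\eta_t$ is therefore asymptotically an equality, under every schedule.

Let $\mathcal A_{\rm step}(Q,n)$ be the supremum of $\|X_T\|_{\rm op}/\bar D_T$ over initial points, horizons and stepsizes.

**Corollary 4.6.** *For every $Q\succ0$ and every $n$,*
$$
c\sqrt{\nu'}\le\mathcal A_{\rm step}(Q,n)\le\sqrt{2\nu},\qquad\text{and}\qquad \sup_{m,Q}\mathcal A_{\rm step}(Q,n)=\sqrt n .
$$
*Constant stepsizes suffice for both lower bounds.*

The stepsize need not be large compared with the initial distance.

**Corollary 4.7.** *For all $D_0,\eta>0$ and $T\ge1$, there is a problem (1) in $\mathbb R^{2T\times(T+1)}$ with initial distance $D_0$ on which Simplified Muon with constant stepsize $\eta$ has $\|X_T\|_{\rm op}\ge\eta T/\sqrt2$.*

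#### 4.2.1 Comparison with GD

The adaptive stepsizes $\eta_t=\|\nabla f(W_t)\|_*/L_*$ of Shen et al. (2025) decrease the loss by at least $L_*\eta_t^2/2$. Since $f(W_0)\le L_*D_0^2/2$, they satisfy $\sum_t\eta_t^2\le D_0^2$. Theorem 4.4 therefore proves their Assumption 4.4 for this rule on (1), with $D_{\rm op}=2\sqrt N D_0$.

For a constant stepsize, take $T=\lfloor D_0^2/\eta^2\rfloor\ge2$ in Corollary 4.7. Again $\sum_t\eta_t^2\le D_0^2$, but now $D_{\rm op}^2\ge c\,rD_0^2$. The predicted advantage $L\|X_0\|_{\rm F}^2/(L_*D_0^2)$ is never more than $r$, so the error in replacing $D_{\rm op}$ by $D_0$ can be of the same order as the largest possible advantage.

This happens for arbitrarily small $\eta/D_0$, with $Q$ depending on that ratio. Theorem 4.4 shows that it requires a condition number exponential in $r$.

## 5 Conclusions and future directions

We have determined how far Muon can move from the minimizer on least squares with $n$ columns. The worst-case factor is $\frac1\pi\ln n+O(1)$ for the flow and $\sqrt n$ for finite stepsizes. For a given Hessian, the dimension is capped by the number of occupied spectral scales. These are worst-case results about distance, and they do not give lower bounds on the convergence rate of the loss.

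Several questions remain. For a fixed $Q$, Corollary 4.6 leaves a gap of order $\sqrt{\ln\nu}$. We do not know whether the full-row-rank bound in Theorem 4.4 is sharp, and our finite-stepsize results do not cover momentum. It would also be interesting to treat two-sided Kronecker Hessians, to which Lemma A.2 does not apply.

# Appendix

Appendix A contains three lemmas and the proof of Proposition 3.2. Appendix B treats the flow, and Appendix C treats finite stepsizes.

By orthogonal equivariance, we take $Q={\rm diag}(q_1,\dots,q_m)$. An unsubscripted norm is the spectral norm for matrices and the Euclidean norm for vectors. For $G=QX$, we write
$$
O={\rm polar}(G),\qquad P=(GG^\top)^{1/2},\qquad R=(G^\top G)^{1/2}.
$$
Then $G=PO=OR$, $P=ORO^\top$ and $R=O^\top PO$, whatever the rank.

## A Lemmas

**Lemma A.1.** *For each $C_0\ge1$ there is $c\in(0,\frac12]$ such that, if $k=\lfloor c\nu'\rfloor\ge2$, then $k\le n$ and $Q$ has $12k$ eigenvalues with consecutive ratios at least $k^{C_0}$.*

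*Proof.* Take one eigenvalue from every $h$-th occupied scale, where $h=1+\lceil C_0\log_4k\rceil$. Consecutive ratios exceed $4^{h-1}\ge k^{C_0}$. Since $k\le N$, we have $h\le C'\ln(2N)$ with $C'$ depending only on $C_0$. We obtain at least $N/h\ge12k$ eigenvalues when $c\le1/(12C')$. ∎

If $X_0$ is supported on selected rows and columns, so is its trajectory. Lemma A.1 therefore lets us embed examples with separated eigenvalues into any given problem.

Next, define
$$
\mathcal L(A)=2\int_0^\infty Q^{1/2}e^{-sQ}Ae^{-sQ}Q^{1/2}\,ds,\qquad\text{so that}\qquad \mathcal L(A)_{ij}=\frac{2\sqrt{q_iq_j}}{q_i+q_j}A_{ij}.
$$
This map preserves the semidefinite order, the identity and the trace. Set
$$
Y(X)=\mathcal L(XX^\top),\qquad K=Q^{-1/2}PQ^{-1/2}\succeq0 .
$$
Then $0\preceq Y(X)\preceq\|X\|^2I$ and ${\rm tr}\,Y(X)=\|X\|_{\rm F}^2$.

**Lemma A.2.** *For every $\eta$,*
$$
Y(X-\eta O)=Y(X)-2\eta K+\eta^2\mathcal L(OO^\top). \tag{2}
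$$
*If $Y(X)\preceq d^2I$ with $d>0$, then $P\preceq dQ$ and $\|X\|^2\le2Nd^2$.*

*Proof.* We have $XO^\top=Q^{-1}P$, and comparing entries gives $\mathcal L(Q^{-1}P+PQ^{-1})=2K$. This proves (2). Taking $\eta=d$ and using $OO^\top\preceq I$ gives $0\preceq2d^2I-2dK$, which is $P\preceq dQ$.

Let $Q_a$ and $Y_a$ be the compressions of $Q$ and $Y(X)$ to the range of $E_a$. On that range,
$$
E_aXX^\top E_a=\tfrac12\big(Q_a^{1/2}Y_aQ_a^{-1/2}+Q_a^{-1/2}Y_aQ_a^{1/2}\big).
$$
The condition number of $Q_a$ is at most $4$, so $\|E_aX\|^2\le2d^2$. Finally, $\|X\|^2\le\sum_a\|E_aX\|^2$. ∎

**Lemma A.3.** *Let $(E_i')_{i=1}^\ell$ and $(\Pi_j')_{j=1}^\ell$ each be a family of mutually orthogonal projectors. Then*
$$
\Big\|\sum_{i\le j}E_i'A\Pi_j'\Big\|\le\Big(\frac1\pi\ln\ell+\frac32\Big)\|A\| .
$$

*Proof.* If $z^\ell=-1$, then $(1-z)^{-1}=\frac12\sum_{p=0}^{\ell-1}z^p$. Averaging over these roots gives, for $|i-j|<\ell$,
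$$
\mathbf 1_{i\le j}=\frac12+\frac1\ell\sum_{z^\ell=-1}\frac{z^{i-j}}{1-z}.
$$
The matrices $\sum_iz^iE_i'$ and $\sum_jz^{-j}\Pi_j'$ are contractions whenever $|z|=1$. Using $\csc x\le\frac1x+\frac1{\pi-x}$ on $(0,\pi)$, we bound the truncation factor by
$$
\frac12+\frac1{2\ell}\sum_{p=1}^\ell\csc\frac{(2p-1)\pi}{2\ell}\le\frac12+\frac2\pi\sum_{p=1}^\ell\frac1{2p-1}\le\frac1\pi\ln\ell+\frac32 .\qquad∎
$$

### Proof of Proposition 3.2

On matrices with a given row space, the field $-{\rm polar}(QX)$ is smooth, bounded and tangent to that set. A solution therefore exists forever or until it reaches a matrix of lower rank. We restart there, which happens at most $r$ times.

Let $X^\eta(\tau)$ interpolate the Muon iterates linearly, with $X^\eta(t\eta)=X_t$. Induction gives $\|Q^{-1}M_t-X_t\|\le\beta\eta/(1-\beta)$. Hence, for $\tau\in[t\eta,(t+1)\eta]$,
$$
\|M_t-QX^\eta(\tau)\|_*\le\frac{\eta\,{\rm tr}\,Q}{1-\beta}.
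$$
The map ${\rm polar}$ is monotone because it selects a subgradient of the nuclear norm. Thus, almost everywhere,
$$
\frac d{d\tau}\frac12\|Q^{1/2}(X^\eta-X)\|_{\rm F}^2
=-\big\langle{\rm polar}(M_t)-{\rm polar}(QX),\,QX^\eta-QX\big\rangle
\le\frac{2\eta\,{\rm tr}\,Q}{1-\beta}.
$$
Integration proves convergence. The argument applies to every solution $X$, so it also proves uniqueness. ∎

## B Small stepsizes

### B.1 Proof of Theorem 4.1

Rescale $X$ and time so that $D_0=1$. By (2), $\frac d{d\tau}Y(X)=-2K\preceq0$. Hence $\|X\|_{\rm F}$ is nonincreasing and $Y(X)\preceq I$. Lemma A.2 then gives $P\preceq Q$ at all times.

Since $\dot G=-QO$ and $G=OR$,
$$
\dot RR+R\dot R=-(O^\top QO)R-R(O^\top QO)
$$
on every interval of constant row space. The matrices $R$, $\dot R$ and $O^\top QO$ are supported on that space, where $R$ is positive definite. Uniqueness for the Lyapunov equation yields
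$$
\dot R=-O^\top QO\preceq-O^\top PO=-R. \tag{3}
$$
Because $R$ is continuous, $R(s)\succeq e^{\tau-s}R(\tau)$ for all $s\le\tau$.

Fix $\tau$ and write $\Pi_b=\Pi_b(\tau)$. The matrices $X(\tau)$ and $R(\tau)$ have the same kernel, so $X(\tau)=\sum_{a,b}E_aX(\tau)\Pi_b$.

*Blocks with $b<a$.* The identity $X=Q^{-1}OR$ gives
$$
\|E_aX(\tau)\Pi_b\|\le4^{b-a+1}.
$$

*Blocks with $b\ge a$.* For $s\le\tau$, we have $R(s)\succeq e^{\tau-s}4^b\Pi_b$. Since $ORO^\top=P\preceq Q$,
$$
e^{\tau-s}4^b\|E_aO(s)\Pi_b\|^2\le\|E_aP(s)E_a\|\le4^{a+1}.
$$
Integrating $\dot X=-O$ gives
$$
\|E_a(X(\tau)-X_0)\Pi_b\|\le\int_0^\tau2^{1-(b-a)}e^{-(\tau-s)/2}\,ds\le2^{2-(b-a)}.
$$

Blocks with the same value of $h=b-a$ have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of their sum is therefore their largest norm. The total error is at most
$$
\sum_{h<0}4^{h+1}+\sum_{h\ge0}2^{2-h}=\frac{28}3 .\qquad∎
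$$

### B.2 Proof of Theorem 4.2: upper bound

We write $\sum_{a\le b}E_aX_0\Pi_b$ as $\sum_{i\le j}E_i'X_0\Pi_j'$ in two ways.

- List the occupied row scales as $a_1<\dots<a_N$, and set $a_{N+1}=\infty$. Take $E_i'=E_{a_i}$ and $\Pi_j'=\sum_{a_j\le b<a_{j+1}}\Pi_b$.
- List the occupied column scales as $b_1<\dots<b_\ell$, where $\ell\le r$, and set $b_0=-\infty$. Take $\Pi_j'=\Pi_{b_j}$ and $E_i'=\sum_{b_{i-1}<a\le b_i}E_a$.

One of these uses at most $\nu$ blocks. Lemma A.3 and Theorem 4.1 give the factor $\frac1\pi\ln\nu+\frac32+\frac{28}3\le\frac1\pi\ln\nu+11$. ∎

### B.3 Proof of Theorem 4.2: lower bound

With separated eigenvalues, normalized gradient flow erases coordinates one after another at unit speed. We first prove a version that allows perturbations.

**Lemma B.1.** *Suppose $q_i\ge\gamma q_{i+1}$ with $\gamma\ge4$, and let $y\in\mathbb R^m$ have $|y_i|\le1$. Let a $C^1$ curve $x$ satisfy, on $[0,\tau]$,*
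$$
\dot x=-Qx/\rho+\xi,\qquad \rho=\|Qx\|>0,\qquad \|x(0)-y\|+\int_0^\tau\|\xi\|\le\varepsilon .
$$
*Put $s(\tau)=\int_0^\tau\rho^{-1}$ and $\psi(s)=\sum_i|y_i|(1-e^{-q_is})$. Then*
$$
\|x(\tau)-e^{-s(\tau)Q}y\|\le\varepsilon,\qquad |\tau-\psi(s(\tau))|\le\sqrt m\,\varepsilon+4m\gamma^{-1/2}.
$$

*Proof.* By variation of constants, the error $w=x-e^{-sQ}y$ is
$$
w(\tau)=e^{-s(\tau)Q}(x(0)-y)+\int_0^\tau e^{-(s(\tau)-s(\sigma))Q}\xi(\sigma)\,d\sigma .
$$
This gives the first bound. Using $s$ as the variable, Fubini's theorem gives
$$
\int_0^{s(\tau)}\|Qw\|\,ds\le\sum_i\Big(|w_i(0)|+\int_0^\tau|\xi_i|\Big)\le\sqrt m\,\varepsilon .
$$
Let $u_i(s)=q_i|y_i|e^{-q_is}$. Since $\tau=\int_0^{s(\tau)}\|Qx\|\,ds$, it differs from $\int_0^{s(\tau)}\|u\|\,ds$ by at most $\sqrt m\,\varepsilon$. Also, $\psi'=\sum_iu_i$, and
$$
0\le\sum_iu_i-\|u\|\le\sum_{i<j}\sqrt{u_iu_j},\qquad
\int_0^\infty\sqrt{u_iu_j}\,ds\le\frac{2\sqrt{q_iq_j}}{q_i+q_j}\le2\gamma^{-(j-i)/2}.
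$$
Summing over $i<j$ proves the second bound. ∎

**Step 1: the instance.** Let $k$ be at least a sufficiently large absolute constant. Define
$$
h_0=\frac1k,\qquad h_l=\frac{1-|l|/k}{l}\quad(0<|l|<k),\qquad h_l=0\quad(|l|\ge k).
$$
Let $H\in\mathbb R^{(3k-2)\times k}$ have entries $H_{ij}=h_{i-j-k+1}$. Apart from $h_0$, its Toeplitz symbol is a Fejér mean of $\mathrm i(\pi-\theta)$ on $(0,2\pi)$. Hence $\|H\|\le\pi+1/k$.

Let $H_+$ keep only the coefficients with $l>0$. Testing its rows $k+1,\dots,2k$ against all-ones vectors gives
$$
\|H_+\|\ge\sum_{l=1}^{k-1}\frac{(1-l/k)^2}l\ge\ln k-2 .
$$

Form $X_0$ and $X_+$ from $H$ and $H_+$ by repeating every row four times and dividing by $2$. This preserves norms and gives $m\le12k$ rows. Let $Q$ be any positive diagonal matrix with $q_i\ge\gamma q_{i+1}$, where $\gamma=k^{10}$.

Every column of $X_0$ has the same list of nonzero entries $c_1,\dots,c_{8k-4}$, and
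$$
\delta:=\frac1{2k^2}\le|c_\ell|\le\frac12 .
$$
In column $j$, the entry $c_\ell$ lies in row $4(j-1)+\ell$. We write $q_{j,\ell}=q_{4(j-1)+\ell}$. Set $\tau_\ell=\sum_{i\le\ell}|c_i|$ and $\tau^*=\tau_{4k}\le2k$. Erasing $c_1,\dots,c_{4k}$ from every column turns $X_0$ into $X_+$. We show that the flow does this, up to a bounded error, by time $\tau^*$.

**Step 2: the initial singular vectors.** Let $\rho_1\ge\dots\ge\rho_k$ be the eigenvalues of $R$, with orthonormal eigenvectors $v_j$. Put $g_j=|c_1|q_{j,1}$ and $\Gamma={\rm diag}(g_j)$.

Column $j$ of $QX_0\Gamma^{-1}$ is within $2k^2/\gamma$ of $\pm e_{4j-3}$. Therefore $\frac12\|\Gamma y\|\le\|QX_0y\|\le2\|\Gamma y\|$ for all $y$, and
$$
g_j/2\le\rho_j(0)\le2g_j\le q_{j,1}.
$$
For $i<j$, we have $g_i|e_i^\top v_j(0)|\le2\rho_j(0)$. For $i>j$, we have $\rho_j(0)|e_i^\top v_j(0)|\le\|QX_0e_i\|\le2g_i$. In both cases $|e_i^\top v_j(0)|\le4\gamma^{-4}$. After choosing signs,
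$$
\|v_j(0)-e_j\|\le8\sqrt k\,\gamma^{-4}.
$$

**Step 3: the singular vectors barely rotate.** Call $\tau\le\tau^*$ *good* if the $\rho_j$ are positive and distinct on $[0,\tau]$ and the resulting smooth eigenvectors satisfy
$$
\omega_j(\tau):=\|v_j(0)-e_j\|+\int_0^\tau\|\dot v_j\|\le k^{-5}\qquad\text{for all }j .
$$
By Step 2, all sufficiently small times are good.

Let $\tau$ be good. The vector $x_j=Xv_j$ satisfies $\rho_j=\|Qx_j\|$ and $\dot x_j=-Qx_j/\rho_j+X\dot v_j$. Moreover, $\|X\|\le\|X_0\|_{\rm F}\le4\sqrt k$. Lemma B.1 applies with $y=X_0e_j$ and $\varepsilon=4k^{-9/2}$. Writing $s_j$ and $\psi_j$ for its functions, we obtain
$$
\|x_j(\tau)-e^{-s_j(\tau)Q}X_0e_j\|\le4k^{-9/2},\qquad |\tau-\psi_j(s_j(\tau))|=O(k^{-4})<\delta/4 . \tag{4}
$$

For $1\le\ell\le4k$, the separation of the eigenvalues gives
$$
\psi_j(1/q_{j,\ell})\le\tau_\ell-\delta/e+1/\gamma<\tau_\ell-\delta/4,
$$
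$$
\psi_j(1/q_{j,\ell+1})\ge(1-e^{-\gamma})\tau_\ell+(1-1/e)\delta>\tau_\ell+\delta/4 .
$$
Since $\psi_j$ is increasing, at good times we have
$$
\tau\ge\tau_\ell\ \Rightarrow\ s_j(\tau)\ge1/q_{j,\ell},\qquad\quad
\tau\le\tau_\ell\ \Rightarrow\ s_j(\tau)\le1/q_{j,\ell+1}. \tag{5}
$$

Suppose $\tau\in[\tau_{\ell-1},\tau_\ell]$. Applying (4) and (5) to the coordinate containing $c_{\ell+1}$ gives
$$
\rho_j(\tau)\ge q_{j,\ell+1}\big(\delta/e-4k^{-9/2}\big)\ge\frac{q_{j,\ell+1}}{8k^2}. \tag{6}
$$
By (3), each $\rho_j$ is nonincreasing, so $\rho_j(\sigma)\le\sigma/s_j(\sigma)$ for good $\sigma>0$. Using (5) when $\ell\ge2$ and Step 2 when $\ell=1$, we get $\rho_{j+1}(\tau_{\ell-1})\le2k\,q_{j+1,\ell-1}=2k\,q_{j,\ell+3}$. Consequently, for $i>j$,
$$
\frac{\rho_i(\tau_{\ell-1})}{\rho_j(\tau)}\le16k^3\gamma^{-2}<\frac12 . \tag{7}
$$

Differentiating $Rv_j=\rho_jv_j$ gives $v_i^\top\dot v_j=v_i^\top\dot Rv_j/(\rho_j-\rho_i)$. Since $\dot R\preceq0$, the numerator has absolute value at most $\sqrt{|\dot\rho_i||\dot\rho_j|}$. By (7) and Cauchy–Schwarz,
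$$
\int_{\tau_{\ell-1}}^\tau|v_i^\top\dot v_j|
\le2\Big(\int_{\tau_{\ell-1}}^\tau|\dot\rho_i|\Big)^{1/2}\Big(\int_{\tau_{\ell-1}}^\tau\frac{|\dot\rho_j|}{\rho_j^2}\Big)^{1/2}
\le2\sqrt{\frac{\rho_i(\tau_{\ell-1})}{\rho_j(\tau)}}\le\frac{8k^{3/2}}\gamma .
$$
The same bound holds for $i<j$, because $v_i^\top\dot v_j=-v_j^\top\dot v_i$. Summing over $i$ and over at most $4k$ intervals gives
$$
\omega_j(\tau)\le8\sqrt k\,\gamma^{-4}+32k^{7/2}/\gamma<k^{-5}/2 . \tag{8}
$$
The bounds (6)–(8) keep all conditions in the definition of a good time satisfied with a uniform margin. By continuity, $\tau^*$ is good.

**Step 4: the final distance.** By (5), $1/q_{j,4k}\le s_j(\tau^*)\le1/q_{j,4k+1}$. Hence $e^{-s_j(\tau^*)Q}X_0e_j$ agrees with $X_+e_j$ to within $1/\gamma$ in each entry, except at the positions of $c_{4k}$ and $c_{4k+1}$.

The errors at those two positions are at most $\frac12$, and they lie in different rows for different $j$. They therefore form a matrix of norm at most $1/\sqrt2$. With $V=[v_1,\dots,v_k]$, (4) gives
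$$
\|X(\tau^*)V(\tau^*)-X_+\|\le\frac1{\sqrt2}+\frac{\sqrt{mk}}\gamma+4k^{-4}<1 .
$$
Thus
$$
\frac{\|X(\tau^*)\|}{\|X_0\|}\ge\frac{\ln k-3}{\pi+1/k}\ge\frac1\pi\ln k-1 .
$$
For a general $Q$, Lemma A.1 embeds this instance with $k=\lfloor c\nu'\rfloor$. If that $k$ is below the required absolute constant, the claim follows from $\mathcal A_{\rm flow}\ge1$ by enlarging $C$. ∎

## C Finite stepsizes

### C.1 Proof of Theorem 4.4

By (2), $Y(X_{t+1})\preceq Y(X_t)+\eta_t^2I$. Hence $Y(X_T)\preceq\bar D_T^2I$, and Lemma A.2 gives $\|X_T\|^2\le2N\bar D_T^2$. Taking traces in (2) gives $\|X_{t+1}\|_{\rm F}^2\le\|X_t\|_{\rm F}^2+r\eta_t^2$, so also $\|X_T\|^2\le r\bar D_T^2$.

Now assume full row rank. Then $O_tO_t^\top=I$ and $G_{t+1}=(P_t-\eta_tQ)O_t$. This gives the recursion of Shulgin et al. (2026) and Chen et al. (2026):
$$
P_{t+1}=|P_t-\eta_tQ|\succeq\pm(P_t-\eta_tQ).
$$
Fix a unit vector $y$, and put $p_t=y^\top K_ty$ and $z_t=y^\top Y(X_t)y$. Then $p_{t+1}\ge|p_t-\eta_t|$, and (2) gives
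$$
z_{t+1}-z_t=(p_t-\eta_t)^2-p_t^2\le p_{t+1}^2-p_t^2 .
$$
Thus $z_t-p_t^2\le z_0\le D_0^2$ for all $t\le T$.

If $z_t$ never increases, then $z_T\le D_0^2$. Otherwise, let $s<T$ be the last index with $z_{s+1}>z_s$. Then $0\le p_s<\eta_s/2$, and
$$
z_T\le z_{s+1}=(z_s-p_s^2)+(p_s-\eta_s)^2\le D_0^2+\eta_s^2 .
$$
Hence $Y(X_T)\preceq(D_0^2+\max_{t<T}\eta_t^2)I$. Lemma A.2 gives the factor $2N$, and taking the trace gives the factor $m=r$. ∎

### C.2 Proof of Theorem 4.5

We prescribe the singular values of all gradients and construct the trajectory backward. Let $m=k+T-1$ and
$$
J_t=\sum_{j=1}^ke_{j+t}e_j^\top\in\mathbb R^{m\times k},\qquad \bar X_t=-\sum_{s<t}\eta_sJ_s .
$$
We have $\bar X_0=0$. Testing against all-ones vectors gives $\|\bar X_T\|\ge\sqrt{k/m}\sum_t\eta_t$. It therefore suffices to find a trajectory within $\varepsilon$ of $(\bar X_t)$.

**Step 1: a backward recursion.** Assume $\gamma\ge4$. For $0\le t<T$, set
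$$
\rho_{t,j}=\frac{\eta_tq_{j+t}}{\sqrt\gamma},\qquad
(\Theta_t)_{ij}=\frac{\eta_tq_i}{\eta_tq_i-\rho_{t,j}},\qquad
(\Theta_t^0)_{ij}=\mathbf 1_{i\ge j+t}.
$$
Every entry of $\Theta_t-\Theta_t^0$ has absolute value at most $\theta:=2\gamma^{-1/2}$.

The unknown is $z=(A_t,a_t)_{t<T}$, where $A_t\in\mathbb R^{k\times k}$ is skew-symmetric and $a_t\in\mathbb R^k$. Set
$$
Z_T=-\sum_{t<T}\eta_tJ_t\big(I+{\rm diag}(a_t)\big),\qquad V_T=I .
$$
For $t=T-1,\dots,0$, define
$$
U_t=-\eta_t^{-1}\,\Theta_t\circ(Z_{t+1}e^{A_t}),\qquad Z_t=Z_{t+1}e^{A_t}+\eta_tU_t,\qquad V_t=V_{t+1}e^{A_t}. \tag{9}
$$
Put $X_t=Z_tV_t^\top$. The matrices $V_t$ are orthogonal, and $q_i(1-(\Theta_t)_{ij})=-\rho_{t,j}(\Theta_t)_{ij}/\eta_t$. Therefore
$$
QX_t=U_t\,{\rm diag}(\rho_{t,1},\dots,\rho_{t,k})\,V_t^\top,\qquad X_{t+1}=X_t-\eta_tU_tV_t^\top .
$$
So $(X_t)$ is a Simplified Muon trajectory, with gradients of full column rank, provided that
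$$
\Phi(z,\Theta):=(U_t^\top U_t-I)_{t<T}=0 .
$$
This system has $Tk(k+1)/2$ equations and the same number of unknowns. We now regard $\Theta$ as a free parameter in (9). At $(z,\Theta)=(0,\Theta^0)$, we have $X_t=Z_t=\bar X_t$, $U_t=J_t$ and $\Phi=0$.

**Step 2: the Jacobian is invertible.** Let $\mathcal J=D_z\Phi(0,\Theta^0)$. We use $d$ for the derivative in a direction $(A_t,a_t)_{t<T}$, and $[\cdot]_-$ for the strictly lower triangular part.

The matrix $\Lambda_t=J_t^\top dU_t$ is the lower triangular part, including the diagonal, of
$$
-\eta_t^{-1}J_t^\top\big(dZ_{t+1}+\bar X_{t+1}A_t\big).
$$
Since $d\Phi_t=\Lambda_t+\Lambda_t^\top$, the value of $d\Phi$ determines every $\Lambda_t$. We show that these determine the direction.

When $\Theta=\Theta^0$, the entries of $Z_{t+1}$ with $i>j+t$ vanish for every $z$. Hence $J_t^\top dZ_{t+1}$ is upper triangular. Let $S$ be the $k\times k$ upper shift. The matrix
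$$
\Gamma_t:=-J_t^\top\bar X_{t+1}=\sum_{s\le t}\eta_sS^{t-s}
$$
is upper triangular with diagonal entries $\eta_t>0$. Thus $\Gamma_tA_t-\eta_t[\Lambda_t]_-$ is upper triangular, and it remains so after left multiplication by $\Gamma_t^{-1}$. It follows that
$$
[A_t]_-=\eta_t\big[\Gamma_t^{-1}[\Lambda_t]_-\big]_- . \tag{10}
$$
This determines the skew-symmetric matrix $A_t$.

For $s>t$, the mask $1-\Theta_s^0$ keeps the entries with $i-j=t$. Unrolling (9) on these entries gives
$$
(a_t)_j=(\Lambda_t)_{jj}+\eta_t^{-1}\sum_{s=t}^{T-1}\big(J_t^\top\bar X_{s+1}A_s\big)_{jj}. \tag{11}
$$
So $\mathcal J$ is injective, and hence invertible.

By the implicit function theorem, $\Phi(z,\Theta)=0$ has a solution for all $\Theta$ near $\Theta^0$, with $z\to0$ as $\Theta\to\Theta^0$. Therefore $\max_t\|X_t-\bar X_t\|\le\varepsilon$ once $\gamma$ is large enough, uniformly over the admissible $Q$.

**Step 3: a polynomial ratio suffices.** Let $T=k\ge2$, and rescale so that $\eta_t=\varepsilon=1$. Then $\Gamma_t^{-1}=(I-S)\sum_{l\ge0}S^{l(t+1)}$ has norm at most $2k$. By (10) and (11), $\mathcal J^{-1}$ is bounded by a polynomial in $k$.

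The maps $\Phi$ and $X_t$ extend holomorphically in $(z,\Theta)$, with transposes left unconjugated. Consider the polydisc of radius $k^{-2}$ about $(0,\Theta^0)$. There, $\|Z_T\|_{\rm F}\le2k$ and $\|A_t\|\le1/k$. Each backward step multiplies $\|Z_t\|_{\rm F}$ by at most $(1+k^{-2})e^{1/k}$, and $\|V_t\|\le e$. Thus $\Phi$ and $X_t$ are polynomially bounded on the polydisc.

The number of variables is polynomial in $k$. By Cauchy's estimates, there is $p=k^{O(1)}\ge2k^2$ that bounds, in coordinatewise maximum norms, both $\mathcal J^{-1}$ and the first two derivatives of $\Phi$ and $X_t$ within distance $1/p$ of $(0,\Theta^0)$.

Suppose $\theta\le1/(4p^4)$, and consider $z\mapsto z-\mathcal J^{-1}\Phi(z,\Theta)$ on the real ball $\|z\|_\infty\le2p^2\theta$. Its Lipschitz constant is at most $2p^4\theta\le\frac12$, and it moves $0$ by at most $p^2\theta$. It therefore maps the ball to itself and has a fixed point.

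At that point, every entry of $X_t-\bar X_t$ is at most $2p^3\theta$ in absolute value. Hence $\|X_t-\bar X_t\|\le4kp^3\theta\le1$. The condition on $\theta$ holds for $\gamma=k^{C_0}$ with a large absolute constant $C_0$. ∎

### C.3 Proofs of Corollaries 4.6 and 4.7

The upper bounds in Corollary 4.6 follow from Theorem 4.4.

For a given $Q$, take $k=\lfloor c\nu'\rfloor$ from Lemma A.1. If $k\ge2$, embed the trajectory of Theorem 4.5 with $T=k$ and $\eta_t=\varepsilon=1$. This gives
$$
\mathcal A_{\rm step}(Q,n)\ge\frac{k/\sqrt2-1}{\sqrt{k+1}} .
$$
Together with $\mathcal A_{\rm step}\ge1$, this proves the first lower bound.

Next, take $k=n$ and $\eta_t=1$ in Theorem 4.5, and let $\varepsilon\to0$. We obtain
$$
\sup_{m,Q}\mathcal A_{\rm step}(Q,n)\ge\sqrt{\frac{nT}{n+T-1}},
$$
which tends to $\sqrt n$ as $T\to\infty$.

For Corollary 4.7, apply Theorem 4.5 with $k=T$ and $\eta_t=\eta$. Since $\sqrt{T/(2T-1)}>1/\sqrt2$, a sufficiently small $\varepsilon\le D_0$ gives $\|X_T\|\ge\eta T/\sqrt2$. Now replace $Q$ by $Q\oplus(1)$ and $X_0$ by $X_0\oplus(D_0)$. The polar factor respects direct sums, so the first block follows the same trajectory. The initial distance is exactly $D_0$. ∎
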